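# Minimax Estimation of a Regression Curve and Its Change Points When Only the Order of the Random Design Is Observed

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $N$ independent regression samples of size $n$, with uniform design and standard normal errors. In each sample the responses are sorted by their design points, and the design points are discarded. For Hölder smoothness $s\ge1$ and $\log N=o(n/\log^2n)$, the minimax error at an interior point has order
$$(nN)^{-s/(2s+1)}+\{n\log(e+Nn^{1/2-s})\}^{-s/2}.$$
When $s$ is an integer and $Nn^{1/2-s}\to\infty$, we find the exact constant and attain it with a linear estimator. Well-separated jumps of size bounded below behave differently. A jump at $\theta$ can be located with the optimal asymptotic variance $\theta(1-\theta)/(nN)$ if $\log N\le c\log^2n/\log\log n$. The rate $(nN)^{-1/2}$ is unattainable if $C\log^2n/\log\log n\le\log N\le n$. Our method also shows that recovering a string of $n$ probabilities to small constant accuracy, through a channel with a fixed deletion probability, requires $\exp(cn/\log n)$ traces.

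**Keywords** random design; ordered responses; change point; minimax risk; Favard constant; trace reconstruction.

**MR(2020) Subject Classification** 62G08; 62G20; 62C20

## 1. Introduction

A common way to handle a random design is to sort the responses and treat them as equally spaced. Sometimes there is no alternative. A moving sensor without a positioning device, for example, records the order of its measurements but not their locations. It is natural to ask what can be learned from the order alone, and whether repeating the experiment restores what has been lost.

Zhao, Tian and Xia [1] applied the Haar transform to ordered responses to detect and locate jumps. Cai and Brown [2] showed that wavelet thresholding of one ordered sample is nearly minimax over a range of Hölder classes. Kumar [3] reconstructed band-limited fields from ordered measurements, and Bigot and Gadat [4] treated randomly shifted curves by deconvolution.

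The discrete counterpart of this problem is trace reconstruction. For binary strings, De, O'Donnell and Servedio [5] and Nazarov and Peres [6] determined the power of the averaged trace, and Chase [7] showed that nonlinear statistics do better. For strings of probabilities, Rivkin, Valiant and Valiant [8] proved that $\exp(c\sqrt n)$ traces may be necessary.

These results do not give the minimax risk for repeated ordered samples. An interior order statistic fluctuates on the scale $n^{-1/2}$, so averaging the samples blurs the curve on that scale. However, neighbouring design points move together. The joint law of a sample therefore contains much finer information than its mean, and a lower bound must account for all of it.

We obtain three results. The first two assume uniform design and standard normal errors.

1. For a curve of smoothness $s\ge1$, the order suffices for the usual pointwise rate up to $N\asymp n^{s-1/2}$. Beyond this point, and as long as $\log N=o(n/\log^2n)$, the risk decreases only logarithmically in $N$. In that regime, for integer $s$, nonlinear estimators do not even improve the constant (Theorem 1).
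2. Well-separated jumps of size bounded below can be located efficiently at the rate $(nN)^{-1/2}$. This continues up to a threshold of order $\log^2n/\log\log n$ for $\log N$, and then fails (Theorems 2 and 3). For $N=1$ the result corrects the location rate asserted in [1].
3. For a fixed deletion probability, the lower bound of [8] improves to $\exp(cn/\log n)$. This is optimal up to the logarithm in the exponent (Theorem 4).

Several ideas are borrowed. Alternating signs under a smooth envelope, analysed through an alternating sum, come from [8]. Here we condition on the spacings, use a doubly exponential envelope, and evaluate the sum in a Hilbert space of likelihoods, which gives the sharp exponent needed for Theorem 1. Unbiased estimation of polynomial approximations and moment matching are used as in [9]. Signals with two frequencies and matching low-order correlations are familiar from multi-reference alignment [10].

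Section 2 gives the model. Section 3 treats the curve, Section 4 the change points, and Section 5 the deletion channel. Section 6 concludes.

## 2. Model and assumptions

One ordered sample is the vector
$$Y_i=f(X_{(i)})+e_i,\qquad i=1,\dots,n.\tag{1}$$
We make the following assumptions.

(A) $X_{(1)}<\dots<X_{(n)}$ are the order statistics of $n$ independent $U[0,1]$ variables, and they are not observed.

(B) The $e_i$ are independent $N(0,1)$ variables, independent of the design.

(C) We observe $N=N(n)\ge1$ independent copies of (1), with the same $f$ and with new design points and errors in each copy.

Fix $s\ge1$ and $L>0$, and put $m=\lceil s\rceil-1$. The class $\mathcal H$ consists of the functions on $[0,1]$ with
$$\|f\|_\infty\le L,\qquad |f^{(m)}(x)-f^{(m)}(y)|\le L|x-y|^{s-m}.$$
These functions are uniformly Lipschitz.

Fix also $0<\delta<1/2$. The class $\mathcal J$ consists of the functions
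$$f=g+\sum_{j=1}^q\Delta_j1_{[\theta_j,1]},\qquad g\in\mathcal H,\quad q\ge0,\quad|\Delta_j|\ge\delta,$$
where $\theta_{j+1}-\theta_j\ge\delta$ for $0\le j\le q$, with $\theta_0=0$ and $\theta_{q+1}=1$. The subclass with $q=1$ is denoted by $\mathcal J_1$.

All limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

Let $P_f$ be the law of (1). We use the Hellinger distance,
$$H^2(P,Q)=\int(\sqrt p-\sqrt q)^2\le\int\frac{(p-q)^2}{p+q}.$$
If an auxiliary variable has the same law under $P$ and $Q$, then $H^2$ is at most the expected conditional $H^2$ given that variable. We refer to this step as revealing the variable.

We also use Le Cam's two-point bound. If $NH^2(P_f,P_g)\to0$, then every estimator $T$ of a real functional $\tau$ satisfies
$$\max_{h\in\{f,g\}}E_h(T-\tau(h))^2\ge(1-o(1))\frac{(\tau(f)-\tau(g))^2}{4}.\tag{2}$$

## 3. Estimation of the regression function

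Fix $x_0\in(0,1)$ and write
$$V=x_0(1-x_0),\qquad N_*=Nn^{1/2-s},\qquad \mathcal R_{n,N}=\inf_T\sup_{f\in\mathcal H}\{E_f(T-f(x_0))^2\}^{1/2}.$$
For integer $s$, the Favard constant is
$$\mathcal K_s=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(s+1)}}{(2j+1)^{s+1}}.$$
We need two classical facts about it; see [11].

* The Bohr–Favard inequality states that $\|g\|_\infty\le\mathcal K_s\|g^{(s)}\|_\infty$ for every bounded real function $g$ on $\mathbb R$ whose Fourier transform vanishes on $(-1,1)$.
* The Euler spline $\mathcal E_s$, a translate of the $s$-th periodic primitive of $\operatorname{sign}\sin x$ with mean zero, satisfies $\mathcal E_s(x+\pi)=-\mathcal E_s(x)$, $\|\mathcal E_s^{(s)}\|_\infty=1$ and $\mathcal E_s(0)=\mathcal K_s$.

### 3.1 A linear estimator

**Lemma 1** *Let $P$ be a polynomial of degree at most $K$, where $K\to\infty$ and $K=o(n)$. There is an unbiased estimator of $\int_0^1fP$, linear in the average of the $N$ samples, whose variance on $\mathcal H$ is at most*
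$$\frac{C\|P\|_2^2}{nN}\exp\{(1+o(1))K^2/n\}.$$

**Proof** The density of $X_{(i)}$ is $nb_i$, where $b_i(x)=\binom{n-1}{i-1}x^{i-1}(1-x)^{n-i}$. Consider the operator $\mathcal MQ=n\sum_ib_i\int b_iQ$. Derriennic [12] showed that the Legendre polynomial of degree $k<n$ on $[0,1]$ is an eigenfunction, with eigenvalue
$$\lambda_k=\prod_{j=1}^k\frac{n-j}{n+j}.$$
Let $Q$ be the polynomial of degree at most $K$ with $\mathcal MQ=P$, and put $c_i=n\int b_iQ$. Then $\sum c_ib_i=P$, so $n^{-1}\sum c_iY_i$ has mean $\int fP$. Moreover,
$$n^{-1}\sum c_i^2=\int PQ\le\|P\|_2^2/\lambda_K.$$

Since $f$ is Lipschitz, $\operatorname{Var}f(X_{(i)})\le C/n$. Hence
$$\operatorname{Var}\Big(\frac1n\sum c_iY_i\Big)\le\frac1{n^2}\sum c_i^2+\frac Cn\Big(\frac1n\sum|c_i|\Big)^2\le\frac{C\|P\|_2^2}{n\lambda_K}.$$
Average over the samples and use $-\log\lambda_K=(1+o(1))K^2/n$. □

**Lemma 2** *Let $\epsilon>0$. For all large $\omega$ there is a polynomial $P$ of degree at most $(1+\epsilon)\sqrt V\omega$ such that*
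$$\|P\|_2^2\le C\omega,\qquad\sup_{f\in\mathcal H}\Big|\int_0^1fP-f(x_0)\Big|\le B_sL\omega^{-s}.$$
*Here $B_s$ is a constant, and one can take $B_s=\mathcal K_s+\epsilon$ if $s$ is an integer.*

**Proof** We first choose a kernel. Let $\Phi$ be the space of real Schwartz functions whose Fourier transforms have compact support in $(-1,1)$. Choose $\kappa_0\in\Phi$ with $\hat\kappa_0=1$ near zero. For noninteger $s$, put $\kappa=\kappa_0$.

For integer $s$, let $D_0$ be the bounded, rapidly decreasing function with $D_0^{(s)}=\delta_0-\kappa_0$, where $\delta_0$ is the Dirac mass. It exists because all moments of $\delta_0-\kappa_0$ vanish. By the Hahn–Banach theorem, the $L^1$ distance from $D_0$ to $\Phi$ equals $(D_0*u)(0)$ for some real $u$ with $\|u\|_\infty\le1$ and $\hat u=0$ on $(-1,1)$.

The function $D_0*u$ has the same spectral gap, and its $s$-th derivative is $u$. By the Bohr–Favard inequality, the distance is at most $\mathcal K_s$. Choose $\varphi\in\Phi$ with $\|D_0+\varphi\|_1\le\mathcal K_s+\epsilon/2$, and put $\kappa=\kappa_0-\varphi^{(s)}$. For every $g$ with bounded $s$-th derivative,
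$$g-\kappa*g=(D_0+\varphi)*g^{(s)}.\tag{3}$$

Put $\kappa_\omega(x)=\omega\kappa(\omega(x_0-x))$. Extend $f$ to $\mathbb R$ by continuing $f^{(m)}$ as a constant on each side. By (3), or by Taylor's formula in the noninteger case,
$$\Big|\int_{\mathbb R}f\kappa_\omega-f(x_0)\Big|\le B'_sL\omega^{-s},$$
with $B_s'=\mathcal K_s+\epsilon/2$ for integer $s$. The integral outside $[0,1]$ is smaller than every power of $1/\omega$. It remains to approximate $\kappa_\omega$ uniformly on $[0,1]$, to the same accuracy, by a polynomial of the stated degree.

Let $\chi$ be smooth, equal to one near $x_0$, and supported where $\sqrt{x(1-x)}\le(1+\epsilon/2)\sqrt V$. We may replace $\kappa_\omega$ by $\chi\kappa_\omega$. Substitute $x(t)=\sin^2(t/2)$, so that $|x'|=\sqrt{x(1-x)}$. The $j$-th Fourier coefficient of the resulting even function is
$$\frac{\omega}{4\pi^2}\int_{-1}^1\hat\kappa(\xi)\int_{-\pi}^{\pi}\chi(x(t))e^{\mathrm i\{\omega\xi(x_0-x(t))-jt\}}\,dt\,d\xi.$$
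For $|j|>(1+\epsilon)\sqrt V\omega$, the derivative of the phase has modulus at least $c|j|$ on the support, and its higher derivatives are $O(|j|)$. Repeated integration by parts bounds the coefficient by $C_A\omega|j|^{-A}$ for every $A$. The truncated cosine series is the required polynomial. □

### 3.2 Two curves that cannot be distinguished

**Lemma 3** *Let $W$ be a real polynomial vanishing at $\alpha<\beta$, and let $F$ be an entire function with values in a complex Hilbert space. Let $0<t\le1$, $T>0$ and $\phi\in\mathbb R$, and put*
$$u_j=\phi+jT,\qquad y(u)=t\frac{(u-\alpha)(\beta-u)}{\beta-\alpha}.$$
*If $\|F\|\le F_*$ on the two arcs $u\pm\mathrm iy(u)$, $\alpha\le u\le\beta$, then*
$$\Big\|T\sum_{\alpha<u_j<\beta}(-1)^jW(u_j)F(u_j)\Big\|\le2F_*\int_\alpha^\beta\frac{|W(u+\mathrm iy(u))|}{\sinh(\pi y(u)/T)}\,du.$$

**Proof** By the residue theorem, the expression inside the norm equals
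$$\frac1{2\mathrm i}\oint\frac{W(z)F(z)}{\sin(\pi(z-\phi)/T)}\,dz,$$
where the contour consists of the two arcs. A singularity at $\alpha$ or $\beta$ is removable. Now use $|\sin(x+\mathrm iy)|\ge\sinh|y|$ and $|y'|\le1$. □

The envelope used below is
$$a(z)=\exp(1-\cosh z).$$
It is entire and satisfies
$$|a(x+\mathrm iy)|\le\exp(1-\tfrac12\cosh x),\qquad|y|\le1.\tag{4}$$

**Lemma 4** *Let $\mathcal E$ be a fixed continuous function with $\mathcal E(x+\pi)=-\mathcal E(x)$. Suppose that $\omega/\sqrt n\to\infty$ and $\omega=o(n/\log n)$. Put $\eta=\omega/n$ and*
$$f(x)=\omega^{-s}a\Big(\frac{x-x_0}\eta\Big)\mathcal E(\omega(x-x_0)).$$
*Then*
$$H^2(P_f,P_{-f})\le\omega^{1-2s}\exp\{-(V-o(1))\omega^2/n\}.\tag{5}$$

**Proof** Fix a small $r>0$. The constants $c,C$ may depend on $r$, but the constants in $O(r)$ do not. Since $\omega^2/n+\log n=o(\omega)$, terms of order $e^{-c\omega}$ are negligible in (5).

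*Step 1: restriction to a block.* Put $k=\lfloor n(x_0-r)\rfloor$ and $l=\lceil n(x_0+r)\rceil$. Except with probability $Ce^{-cn}$, all $X_{(i)}$ with $i\notin[k,l]$ are at distance at least $r/2$ from $x_0$. At such points $|f|\le e^{-n}$ for large $n$, because $\eta=o(1/\log n)$.

Setting the signal to zero at these indices therefore moves each of $P_{\pm f}$ by at most $Ce^{-cn}$ in Hellinger distance. After this change, only $Y_k,\dots,Y_l$ matter.

*Step 2: revealing the spacings.* Reveal $G_i=X_{(i)}-X_{(k)}$ for $k\le i\le l$, and put $B=1-G_l$. By binomial tail bounds, except with probability $Ce^{-c\omega}$, we have $B\ge1-3r$ and every interval of length $\eta$ contains at most $4n\eta=4\omega$ of the $G_i$. Fix such spacings. The conditional density of $X_{(k)}$ is
$$W(u)\propto u^{k-1}(B-u)^{n-l},\qquad0<u<B.$$

*Step 3: an alternating sum.* Let $\gamma$ be the standard Gaussian law of $(Y_k,\dots,Y_l)$. For a complex vector $\mu$, put
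$$\mathcal L(\mu)=\exp\Big(\sum\mu_iY_i-\frac12\sum\mu_i^2\Big).$$
In $L^2(\gamma)$ we have $\langle\mathcal L(\mu),\mathcal L(\mu')\rangle=\exp(\sum\mu_i\overline{\mu_i'})$. For $T=\pi/\omega$ and $\phi\in[0,T)$, define
$$\mu_i(z)=\omega^{-s}a\Big(\frac{z+G_i-x_0}{\eta}\Big)\mathcal E(\omega(\phi+G_i-x_0)),\qquad F_\phi(z)=\mathcal L(\mu(z))-\mathcal L(-\mu(z)).$$
The oscillating factor does not depend on $z$, so $F_\phi$ is entire. By (4) and Step 2, for $|\operatorname{Im}z|\le\eta$,
$$|\mu(z)|^2\le C\omega^{1-2s},\qquad\|F_\phi(z)\|^2=4\sinh|\mu(z)|^2\le C\omega^{1-2s}.\tag{6}$$

Let $p_\pm$ be the two conditional densities with respect to $\gamma$. At $u_j=\phi+jT$ we have $f(u_j+G_i)=(-1)^j\mu_i(u_j)$. Therefore
$$p_+-p_-=\int_0^T\sum_{0<u_j<B}(-1)^jW(u_j)F_\phi(u_j)\,d\phi.\tag{7}$$
For real $\mu$, we have $\mathcal L(\mu)+\mathcal L(-\mu)\ge2e^{-|\mu|^2/2}$. By (6), $p_++p_-\ge1$ for large $n$. The conditional Hellinger distance is thus at most $\|p_+-p_-\|_{L^2(\gamma)}$.

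*Step 4: the exponent.* Apply Lemma 3 on $(0,B)$ with $t=\eta$. Writing $u=Bz$, we have $y=\eta Bz(1-z)$ and
$$|W(u+\mathrm iy)|=W(u)\{1+\eta^2(1-z)^2\}^{(k-1)/2}\{1+\eta^2z^2\}^{(n-l)/2}.$$
Also $1/\sinh x\le(2+1/x)e^{-x}$ for $x>0$. The integrand in Lemma 3 is therefore at most
$$\frac{CW(u)}{z(1-z)}e^{\psi(z)\omega^2/n},\qquad\psi(z)=\tfrac12\{x_0(1-z)^2+(1-x_0)z^2\}-Bz(1-z).$$
Its integral is at most $CE\exp\{\psi(Z)\omega^2/n\}$, where $Z\sim\mathrm{Beta}(k-1,n-l)$.

Except with probability $Ce^{-cn}$, we have $Z=x_0+O(r)$ and hence $\psi(Z)=-V/2+O(r)$. The exceptional event is negligible, since $\psi\le1/2$ everywhere and $\omega^2/n=o(n)$. By (6) and (7),
$$\|p_+-p_-\|^2\le C\omega^{1-2s}\exp\{-(V-O(r))\omega^2/n\}.$$
As $r$ is arbitrary and $\omega^2/n\to\infty$, (5) follows. □

### 3.3 The minimax risk

**Theorem 1** *Assume (A)–(C), $s\ge1$, $0<x_0<1$ and $\log N=o(n/\log^2n)$. Then*
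$$\mathcal R_{n,N}\asymp(nN)^{-s/(2s+1)}+\{n\log(e+N_*)\}^{-s/2}.\tag{8}$$
*If in addition $s$ is an integer and $N_*\to\infty$, then*
$$\mathcal R_{n,N}=(1+o(1))\,\mathcal K_sL\left(\frac{x_0(1-x_0)}{n\log N_*}\right)^{s/2}.\tag{9}$$
*Both are attained by estimators that are linear in the average of the $N$ samples.*

**Proof** By passing to subsequences, we may suppose that $N_*$ is bounded or tends to infinity. The first term of (8) equals $n^{-s/2}N_*^{-s/(2s+1)}$. It determines the order in the first case and is negligible in the second.

Suppose that $N_*$ is bounded, and take $\omega=(nN)^{1/(2s+1)}=O(\sqrt n)$. Lemmas 1 and 2 give mean squared error at most $C\omega^{-2s}$. For the lower bound, reveal the design and compare zero with a smooth bump at $x_0$ of width $1/\omega$ and height $c\omega^{-s}$. The Kullback–Leibler divergence is bounded, so the usual two-point argument gives (8).

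Now suppose that $\Lambda=\log N_*\to\infty$, and fix $0<\epsilon<1$. For the upper bound, define $\omega$ by $(1+\epsilon)^3V\omega^2=n\Lambda$. The estimator from Lemmas 1 and 2 has bias at most $B_sL\omega^{-s}$. Its variance is at most
$$\frac{C\omega}{nN}e^{(1+o(1))\Lambda/(1+\epsilon)}\le Cn^{-s}\sqrt\Lambda\,e^{-c\Lambda}=o(\omega^{-2s}).$$
This proves the upper bound in (8). Letting $\epsilon$ tend to zero slowly proves it in (9).

For the lower bound, define $\omega$ by $V\omega^2=(1+\epsilon)n\Lambda$. Lemma 4 applies, and gives
$$NH^2(P_f,P_{-f})\le N_*e^{-(1+\epsilon-o(1))\Lambda}\longrightarrow0.$$
For integer $s$, take $\mathcal E=(1-\epsilon)L\mathcal E_s$. Since $\eta\omega\to\infty$, Leibniz's rule gives $\|f^{(s)}\|_\infty\le(1-\epsilon)L+o(1)$. Thus $\pm f\in\mathcal H$ for large $n$, and (2) yields
$$\mathcal R_{n,N}\ge(1-\epsilon-o(1))\mathcal K_sL\omega^{-s}.$$
Let $\epsilon\to0$. For noninteger $s$, the same argument with $\mathcal E=c\cos$ and small $c$ proves (8). □

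**Remark 1** For a Lipschitz curve at $x_0=1/2$, the risk in (9) is asymptotic to
$$\frac{\pi L}{4\sqrt{n\log(N/\sqrt n)}}.$$
Halving the error requires raising $N/\sqrt n$ to the fourth power. The upper bounds in Theorem 1 do not use normality. They hold for uncorrelated errors with mean zero and unit variance, independent of the design.

## 4. Detection and estimation of change points

When the design is observed, a jump can be located at a rate equal to the reciprocal of the sample size; see, for example, [13]. In model (1), the natural substitute for the location is the rank
$$R_j=\#\{i:X_{(i)}<\theta_j\}.$$
Estimates of $R_j$ will be averaged over many samples, so their bias must be extremely small.

### 4.1 An efficient estimator

Put $w=\lceil\sqrt n\rceil$, $k=\lfloor\log n/(5\log\log n)\rfloor$ and
$$p(z)=\sum_{l=k}^{2k-1}\binom{2k-1}{l}z^l(1-z)^{2k-1-l}.$$
The binomial formula gives
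$$p(z)+p(1-z)=1,\qquad|p(z)|\le(1+2|z|)^{2k},\qquad|p(z)|\le(8|z|)^k\ \text{ if }|z|\le1.\tag{10}$$
Process each sample as follows.

1. Generate independent standard normal variables $\zeta_i$, and set $Y_i'=Y_i+\zeta_i$ and $Y_i''=Y_i-\zeta_i$. Given the design, these two sequences are independent, with error variance 2.
2. For $w\le i\le n-w$, form the Haar difference $D_i$, the mean of $Y'$ over $(i,i+w]$ minus its mean over $(i-w,i]$. Mark $i$ if $|D_i|>\delta/2$. Group successive marks that are at most $2w$ apart.
3. Let $b$ be the first mark of the $j$-th group. Let $A$ and $B$ be the means of $Y'$ over $(b-2w,b-w]$ and $(b+w,b+2w]$, respectively. Set
$$\hat R_j=b-w+\sum_{b-w<i\le b+w}E_\xi\,p\Big(\frac{Y_i''+\mathrm i\sqrt2\,\xi-B}{A-B}\Big),$$
where the expectation is over $\xi\sim N(0,1)$ only. This is a real number. Set $\hat R_j=0$ if it is undefined.

Let $\hat q$ be the number of groups in the first sample. Let $\hat\theta_j$ be the average of $\hat R_j/n$ over the samples, truncated to $[0,1]$.

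**Theorem 2** *Assume (A)–(C) and $\log N\le\log^2n/(21\log\log n)$. Uniformly over $f\in\mathcal J$, we have $P(\hat q=q)\to1$ and*
$$nN\,E(\hat\theta_j-\theta_j)^2=\theta_j(1-\theta_j)+o(1),\qquad j\le q.\tag{11}$$
*For fixed $f$, the vector $\sqrt{nN}(\hat\theta_j-\theta_j)_{j\le q}$ is asymptotically centred normal, with covariances $\min(\theta_j,\theta_{j'})-\theta_j\theta_{j'}$. Conversely, for every sequence $N$,*
$$\liminf_{n\to\infty}\ \inf_T\sup_{f\in\mathcal J_1}\frac{nN\,E_f(T-\theta_1)^2}{\theta_1(1-\theta_1)}\ge1.\tag{12}$$

**Proof** Call a sample good if two conditions hold. First, its empirical design distribution function is uniformly within $n^{-1/8}$ of the identity. Second, every mean of $w$ consecutive errors of $Y'$ has modulus at most $n^{-1/8}$. By the Dvoretzky–Kiefer–Wolfowitz and Gaussian tail inequalities, a sample is good with probability at least $1-\exp(-n^{1/5})$ for large $n$.

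In a good sample,
$$D_i=\sum_j\Delta_j(1-|i-R_j|/w)_++O(n^{-1/8}),$$
and the numbers $0,R_1,\dots,R_q,n$ are at least $n\delta/2$ apart. Hence there are exactly $q$ groups, and $|b-R_j|<w$ in the $j$-th group. The means $A$ and $B$ are within $O(n^{-1/8})$ of the two one-sided limits of $f$ at $\theta_j$. Thus $|A-B|\ge\delta/2$, and for $b-w<i\le b+w$,
$$z_i:=\frac{f(X_{(i)})-B}{A-B}=1_{\{i\le R_j\}}+O(n^{-1/8}).$$

Condition on the design and on $Y'$. For independent standard normal $\xi,\xi'$, we have $E(\xi'+\mathrm i\xi)^l=0$ for all $l\ge1$. The summands in $\hat R_j$ are therefore independent with means $p(z_i)$. By (10), their second moments are at most $(Ck)^{2k}\le n^{2/5}$.

It follows that $\hat R_j-R_j$ has conditional variance at most $4n^{9/10}$. Again by (10), its squared conditional mean is at most
$$\beta_n:=4w^2(Cn^{-1/8})^{2k}=\exp\Big\{-(1+o(1))\frac{\log^2n}{20\log\log n}\Big\}.$$
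Let $\bar\theta_j$ be the average of $R_j/n$ over the samples. Separating the event that all samples are good, we obtain
$$nN\,E(\hat\theta_j-\bar\theta_j)^2\le\frac{N\beta_n}{n}+4n^{-1/10}+nN^2e^{-n^{1/5}}\longrightarrow0.$$
Now $\bar\theta_j$ is the empirical distribution function of $nN$ independent uniform variables at $\theta_j$. This proves (11) and the normal limit.

For (12), restrict to $f=\delta1_{[\theta,1]}$ with $\delta\le\theta\le1-\delta$. The data can then be generated from $nN$ Bernoulli$(\theta)$ variables and independent noise. The local asymptotic minimax theorem [14, Theorem 8.11] bounds the normalized quadratic risk below by the inverse Fisher information, which is $\theta(1-\theta)$. □

**Remark 2** Theorem 4 and Remark 2 of [1] assert a location error $O_P((\log n)^\gamma/n)$, $1<\gamma<2$, from one ordered sample. No estimator based on (1) has this property for every $\theta$.

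Indeed, in the step model just used, each of the $n+1$ possible values of $R_1$ has probability at most $C/\sqrt n$. The law of an estimator $T$ given $R_1$ does not depend on $\theta$. Hence
$$\int_\delta^{1-\delta}P_\theta(|T-\theta|\le r)\,d\theta\le Cr\sqrt n,$$
and $r=n^{-3/4}$ gives a contradiction. The proof of Lemma 2 in [1] takes $X_{(i)}-i/n$ to be $O_P(1/n)$, whereas its order in the interior is $n^{-1/2}$.

### 4.2 The limit of the parametric rate

The restriction on $\log N$ in Theorem 2 has the correct order. To show this, we imitate a displacement of the jump by very small oscillations of the smooth part.

**Lemma 5** *Let $1\le k\le K$ be integers, let $R\ge2$ be even, and put $M=2KR$. On $[0,1]$ define*
$$u_\pm(t)=\sin^R(\pi t)\{\cos(2\pi Mt)\pm\cos(2\pi(k-1)Mt)\}.$$

*1) We have $\int(u_+^l-u_-^l)=0$ for $0\le l<k$, and*
$$\gamma_k:=\int(u_+^k-u_-^k)\ge\frac{2^{-k}}{kR+1}.$$

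*2) If $l_1,\dots,l_j$ are nonnegative integers with sum less than $k$, then*
$$\Big|\int_{0<t_1<\dots<t_j<1}\Big\{\prod_iu_+(t_i)^{l_i}-\prod_iu_-(t_i)^{l_i}\Big\}dt\Big|\le2^{k-R}.$$

**Proof** The case of total degree zero is trivial. Suppose that $1\le\sum l_i<k$, and expand the cosines into exponentials. The integrand in 2) is a combination of terms
$$\prod_i\sin^{Rl_i}(\pi t_i)\,e^{2\pi\mathrm iM\sum\nu_it_i},$$
with total absolute coefficient at most $2^k$. Every term uses the second cosine an odd number of times. Thus $\nu=\sum\nu_i$ is an odd multiple of $k-1$ plus an integer of modulus at most $k-2$. In particular, $\nu\ne0$.

For $l\le k$, the function $\sin^{Rl}(\pi t)$ is a trigonometric polynomial in $2\pi t$ of degree less than $M$. This proves the first assertion of 1). It also gives
$$\gamma_k=2\int_0^1\sin^{Rk}(\pi t)\,dt\ \sum_{l\text{ odd}}\binom kl\frac1{2\pi}\int_0^{2\pi}\cos^{k-l}\phi\,\cos^l((k-1)\phi)\,d\phi.$$
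The first integral is at least $1/(kR+1)$. All terms in the sum are nonnegative, and the term $l=1$ equals $k2^{1-k}$. This proves 1).

For 2), consider the first and last indices with $l_i>0$. Let $\alpha$ and $\beta$ be the numbers of variables before and after this block, and integrate those variables out. Write the variables in the block as $t_i=u+G_i$, with first offset $0$ and last offset $G$. For fixed offsets, we must integrate $\Psi(u)e^{2\pi\mathrm iM\nu u}$ over $[0,1-G]$, where
$$\Psi(u)=\frac{u^\alpha(1-G-u)^\beta}{\alpha!\,\beta!}\prod_i\sin^{Rl_i}(\pi(u+G_i)).$$
This function vanishes to order at least $R$ at both endpoints. Bernstein's inequality and Leibniz's rule give $|\Psi^{(R)}|\le(\pi KR+2)^R$. After $R$ integrations by parts, the integral is at most
$$\{(\pi KR+2)/(2\pi M)\}^R\le2^{-R}$$
in modulus. The offsets range over a set of volume at most one, which proves 2). □

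**Theorem 3** *Assume (A)–(C). For every $A>0$ there is a constant $C_A$, depending also on $s$, such that if $n$ is large and*
$$C_A\frac{\log^2n}{\log\log n}\le\log N\le n,$$
*then*
$$\inf_T\sup_{f\in\mathcal J_1}E_f(T-\theta_1)^2\ge\frac{n^{2A}}{5N}.$$

**Proof** *Step 1: the two functions.* Put
$$h=n^AN^{-1/2},\qquad d=n^{-A-4},\qquad K=\Big\lceil\frac{(2A+4)\log n}{\log\log n}\Big\rceil.$$
Let $R$ be the least even integer with $2^R\ge N$. For large $n$ we have $h\le d$, $R\le2n$ and $K!=n^{2A+4+o(1)}$. Also $C^K=n^{o(1)}$ for every fixed $C$.

For $1\le k\le K$, define $a_k>0$ by
$$d\,a_k^k\gamma_k=h\delta^k.$$
By Lemma 5,
$$a_k^k\le n^{1+o(1)}h/d\le N^{-1/3}.\tag{13}$$
Thus $a_k\le N^{-1/(3K)}\le n^{-(A+6)(s+1)}$ if $C_A$ is large enough.

On $I_k=[\frac12-kd,\frac12-(k-1)d]$, let $f_\pm$ be $a_k$ times the functions $u_\pm$ of Lemma 5, rescaled to that interval. To the left of these intervals, set $f_\pm=0$. On $I_0=[\frac12,\frac12+h)$, set $f_+=0$ and $f_-=\delta$. To the right of $I_0$, set $f_\pm=\delta$.

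The oscillating pieces vanish to order $R>s+1$ at their endpoints. Their derivatives of order $p\le\lceil s\rceil$ are at most $2a_k(CKM/d)^p=o(1)$. Hence $f_\pm\in\mathcal J_1$, and their jumps are at distance $h$.

*Step 2: iterated integrals.* Put $\mathbf e(y)=(y^l/\sqrt{l!})_{l\ge0}\in\ell^2$, so that $\|\mathbf e(y)\|=e^{y^2/2}$. For an interval $I$, define $S(f,I)=(S_j)_{j\ge0}$ by $S_0=1$ and
$$S_j(f,I)=\int_{x_1<\dots<x_j,\ x_i\in I}\mathbf e(f(x_1))\otimes\dots\otimes\mathbf e(f(x_j))\,dx.$$
If $I'$ is immediately followed by $I''$, splitting the domain of integration gives Chen's identity [15],
$$S_j(f,I'\cup I'')=\sum_{i=0}^jS_i(f,I')\otimes S_{j-i}(f,I'').\tag{14}$$
The norm $\|S\|_*=\sum_j(4d)^{-j}\|S_j\|$ is submultiplicative for this product. Directly from the definition,
$$\|S(f_\pm,I_k)\|_*\le2\quad(0\le k\le K),\qquad\|S(f_+,I_0)-S(f_-,I_0)\|_*\le2h/d.$$

Now let $k\ge1$, and call $\sum l_i$ the weight of the tensor coordinate $(l_1,\dots,l_j)$. Since $|u_\pm|\le2$, the part of $S_j(f_\pm,I_k)$ of weight at least $k$ has norm at most $a_k^ke^{2j}d^j/j!$. There are at most $2^{j+k}$ coordinates of smaller weight. By Lemma 5, the two tensors differ by at most $d^j2^{k-R}$ in each of them. Therefore
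$$\|S(f_+,I_k)-S(f_-,I_k)\|_*\le Ca_k^k+C4^k2^{-R}\le n^{1+o(1)}h/d.$$

Let $I=I_K\cup\dots\cup I_0$ and $d_j=\|S_j(f_+,I)-S_j(f_-,I)\|$. Telescoping the product over the $K+1$ intervals gives, uniformly in $j\ge1$,
$$d_j\le n^{1+o(1)}h(4d)^{j-1}.\tag{15}$$

For $j=1$ there is further cancellation. The interval $I_0$ contributes $h(\mathbf e(0)-\mathbf e(\delta))$. The contribution of $I_k$ vanishes below coordinate $k$, equals $h\delta^k/\sqrt{k!}$ in coordinate $k$, and has norm at most $Cda_k^{k+1}$ in the remaining coordinates. By (13),
$$d_1\le h\Big(\sum_{l>K}\frac{\delta^{2l}}{l!}\Big)^{1/2}+n^{1+o(1)}h\max_ka_k\le hn^{-A-2+o(1)}.\tag{16}$$

*Step 3: the Hellinger distance.* Let $J$ be the interval of length $1/n$ ending at $\frac12+h$, and reveal all design points outside $J$. The probability that $J$ contains exactly $p$ design points is at most $1/p!$.

In the normalized Hermite basis, $\mathbf e(y)$ represents the density of $N(y,1)$ with respect to $N(0,1)$. Given $p$, the ordered responses from $J$ thus have density $p!\,n^pS_p(f_\pm,J)$ with respect to the standard Gaussian law. This density is at least $2^{-p}$, because $f_\pm=0$ on $J\setminus I$, which is more than half of $J$. By (14),
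$$H^2(P_{f_+},P_{f_-})\le\sum_{p=1}^n\frac{2^p}{p!}\Big(\sum_{j=1}^p\frac{p!}{(p-j)!}n^jd_j\Big)^2.$$
We have $\sum_{p\ge j}2^pp!/((p-j)!)^2\le e^44^jj!$. Minkowski's inequality therefore gives
$$H(P_{f_+},P_{f_-})\le e^2\sum_{j=1}^n(2n)^j\sqrt{j!}\,d_j.$$
Use (16) for $j=1$. For $2\le j\le n$, use (15) and $j!\le2n^{j-2}$. The sum is at most
$$hn^{-A-1+o(1)}+n^{3+o(1)}hd=o(N^{-1/2}).$$
The theorem follows from (2). □

## 5. Application to the deletion channel

The model of [8] is the analogue of (1) with binary responses and a lattice design. Given $\mathbf p\in[0,1]^n$, draw independent bits with success probabilities $p_1,\dots,p_n$. Delete each bit independently with probability $\rho$. The remaining bits, in their original order, form one trace.

**Theorem 4** *For each fixed $\rho\in(0,1)$ there is $c>0$ such that, for large $n$, there are $\mathbf p^+,\mathbf p^-\in[0,1]^n$ with*
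$$\|\mathbf p^+-\mathbf p^-\|_\infty\ge c,\qquad\|\mathbf p^+-\mathbf p^-\|_1\ge\frac{cn}{\log n},$$
*whose trace laws are within $\exp(-cn/\log n)$ in total variation. Distinguishing them with probability $2/3$ therefore requires at least $\frac13\exp(cn/\log n)$ traces.*

**Proof** Let $\eta=n/(10\log n)$, and let $A\in(0,1)$ be a small constant. Put
$$p_j^\pm=\tfrac12\Big\{1\pm A(-1)^ja\Big(\frac{j-n/2}{\eta}\Big)\Big\}.$$
These strings have the stated separation.

Let $X_1<\dots<X_M$ be the retained positions. Put $k=\lfloor(1-\rho)n/3\rfloor$, $l=2k$ and $b=\rho/8$. Except with probability $e^{-cn}$, we have $M>l$, $X_k\le0.4n$ and $X_l\ge0.6n$, and at least $2bn$ positions are deleted on each side of $[X_k,X_l]$.

Outside $[0.4n,0.6n]$ the envelope is at most $e^{1-n/2}$. We may therefore replace all retained bits with indices outside $[k,l]$ by fair bits, at a cost $e^{-cn}$ in total variation.

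Reveal $M$ and $G_i=X_i-X_k$ for $k\le i\le l$. The conditional probability that $X_k=u$ is
$$W(u)\propto\binom{u-1}{k-1}\binom{n-G_l-u}{M-l},\qquad\alpha<u<\beta,$$
where $\alpha=k-1$ and $\beta=n-G_l-M+l+1$. This is a polynomial of degree at most $n$. All its zeros are real, and $\alpha,\beta$ are consecutive zeros.

The distances $X_k-\alpha$ and $\beta-X_k$ exceed the two deletion counts by one. By Markov's inequality, after discarding revealed values of probability $e^{-cn}$, both distances are at least $2bn$ with conditional probability at least $1-e^{-cn}$.

The polynomial $\widetilde W=W/\{(u-\alpha)(\beta-u)\}$ is log-concave on $(\alpha,\beta)$. It is at least $1/(2n^3)$ at some integer, and at most $e^{-cn}$ at the integers of $(\alpha,\beta)$ that are less than $2bn$ from an endpoint. By unimodality, $\widetilde W\le e^{-cn}$ at all real points within $bn$ of an endpoint. On the rest of the interval, $|(\log\widetilde W)'|\le1/b$, so $\widetilde W\le C$.

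Code the bits as $Y_i=\pm1$, and put
$$\mu_i(z)=A(-1)^{G_i}a\Big(\frac{z+G_i-n/2}{\eta}\Big),\qquad F(z)=\prod_{i=k}^l(1+\mu_i(z)Y_i)-\prod_{i=k}^l(1-\mu_i(z)Y_i).$$
With respect to the uniform law on the bits, the difference of the conditional densities is $\sum_u(-1)^uW(u)F(u)$. The $G_i$ are distinct integers, so (4) gives
$$\|F(z)\|_2\le2e^{|\mu(z)|^2/2}\le2e^{CA^2\eta},\qquad|\operatorname{Im}z|\le\eta.$$

Apply Lemma 3 with $T=1$, $\phi=0$ and $t=\eta/n$. Since $y(u)$ is at most $t$ times the distance from $u$ to any zero of $W$,
$$|W(u+\mathrm iy)|\le W(u)e^{nt^2/2}.$$
Also $W=\widetilde Wy(\beta-\alpha)/t$ and $y/\sinh(\pi y)\le e^{-y}$. At distance at least $bn$ from the endpoints, $y\ge b\eta/2$. The conditional total variation is consequently at most
$$Cn^3\exp\Big(\frac{\eta^2}{2n}+CA^2\eta\Big)\big(e^{-cn}+e^{-b\eta/2}\big).$$
For small $A$ this is at most $e^{-c\eta}$. □

**Remark 3** A trace has no deletions with probability $(1-\rho)^n$, and this event is visible from its length. Thus $e^{Cn}$ traces suffice for any fixed coordinatewise accuracy. Theorem 4 determines the logarithm of the sample complexity, for small constant accuracy, up to a factor $\log n$. The bound of [8] also covers deletion probabilities of order $n^{-1/2}$, which Theorem 4 does not.

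## 6. Conclusions

Under assumptions (A)–(C), and for $\log N=o(n/\log^2n)$, we have determined the pointwise minimax rate for a Hölder curve of smoothness $s\ge1$ observed through ordered responses. In the regime where discarding the design changes the rate, and for integer $s$, we have also found the exact constant. The average of the samples is enough to attain it.

Well-separated change points of size bounded below can be estimated far more precisely than the blurring scale $n^{-1/2}$. They can be located as accurately as if their ranks were known, up to a threshold of order $\log^2n/\log\log n$ for $\log N$.

We have not determined the constant in this threshold or the constant in (9) for noninteger $s$. It also remains open whether the logarithm in Theorem 4 is necessary.
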